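# PRODUCTS AND REAL POWERS IN THE KATZ–PANJER CLASSES $\mathcal C_\gamma$

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The classes $\mathcal C_\gamma$, $0\le\gamma\le1$, lead from the compound geometric to the compound Poisson laws on $\mathbb N$. For $|\gamma|<1$ we study the product of probability mass functions $(p\odot p')_n\propto(1-\gamma)\cdots(1-\gamma^n)\,p_np'_n$ and its real powers. The class $\mathcal C_\gamma$ is closed under $\odot$ if and only if $\gamma\ge0$. Kingman proved that $\mathcal C_0$ is closed under all real powers $t\ge1$. We show that this fails for every $\gamma\in(0,1)$, but that each law in such a class keeps all its powers in the class beyond a threshold depending on the law. On the other hand, given a compact set of non-integer exponents and $\gamma$ close enough to 1, a single law fails at all of them. For $0<\gamma<1$ we also determine the laws whose powers of every positive order satisfy the recursion defining the class.

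**Key-Words:**

- *compound geometric; compound Poisson; renewal sequences; Hadamard powers; Kaluza sequences.*

**AMS Subject Classification:**

- 60E07, 60K05, 05A30.

## 1. INTRODUCTION

Fix $\gamma\in(-1,1]$, and write $[n]=1+\gamma+\cdots+\gamma^{n-1}$, $[0]=0$, $[n]!=[1]\cdots[n]$. Consider the nondegenerate probability mass functions (p.m.f.) on $\mathbb N=\{0,1,\dots\}$ with $p_0>0$ and

$$[n+1]\,p_{n+1}=\sum_{k=0}^n r_k\,p_{n-k},\qquad n\ge0,\quad r_k\ge0, \tag{1.1}$$

where $r_0=0$ is allowed. They form the class $\mathcal C_\gamma$, which Pestana and Velosa (2004) reached by extending the Katz–Panjer recursion. Its simplest members are their variables $N_{0,\beta,\gamma}$, with $p_n\propto\beta^n/[n]!$. The class $\mathcal C_0$ consists of the compound geometric laws and $\mathcal C_1$ of the compound Poisson laws. For $\gamma\in[0,1]$ these classes go back to van Harn and Steutel (1977) and van Harn (1978), who treat the solutions of (1.1) as generalized renewal sequences.

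For $\gamma=0$, (1.1) is the renewal equation, and renewal sequences have a well-known multiplicative theory:

- They are closed under termwise products (see Kingman, 1972, and Aguiar and Mahajan, 2014, for an explicit formula).
- The strictly positive ones having roots of all orders are the log-convex ones (Kaluza, 1928; Kendall, 1967).
- They are closed under all real powers $t\ge1$ (Kingman, 1996).

We ask which real powers of a law in $\mathcal C_\gamma$ remain in $\mathcal C_\gamma$ when $\gamma\neq0$.

A weight is needed, since for $\gamma>0$ the termwise square of $\beta^n/[n]!$ has $r_1<0$. For $|\gamma|<1$ put $(\gamma;\gamma)_n=(1-\gamma)\cdots(1-\gamma^n)$, and define the p.m.f.'s

$$(p\odot p')_n\propto(\gamma;\gamma)_n\,p_np'_n,\qquad (p^{\odot t})_n\propto(\gamma;\gamma)_n^{\,t-1}\,p_n^{\,t}\quad(t\ge1). \tag{1.2}$$

Up to a geometric factor, this is the only weight for which multiplication by $N_{0,\beta,\gamma}$ is a mere tilting $p_n\mapsto\theta^np_n$. It also has a concrete meaning. Let $X,X'$ be independent with laws $p,p'$, and let $1/\gamma$ be a prime power. Then $p\odot p'$ is the law of the order of a uniform random $X\times X'$ matrix over the field with $1/\gamma$ elements, given that the matrix is invertible.

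In section 3 we prove that $\mathcal C_\gamma$ is closed under $\odot$ for $0\le\gamma<1$. The limiting case $\gamma=1$ corresponds to the formula of Leonov and Shiryaev (1959) for cumulants of products. The question about products is implicit in the renewal viewpoint of van Harn and Steutel, and we claim no priority for it, but we know of no earlier proof for $0<\gamma<1$.

The proof gives a path formula on which the study of real powers rests. In section 4 we show that, for $0<\gamma<1$, each $p\in\mathcal C_\gamma$ has $p^{\odot t}\in\mathcal C_\gamma$ for all sufficiently large real $t$. In section 5 we show that Kingman's theorem nevertheless fails for every $\gamma\ne0$ in $(-1,1)$, and we obtain the following complete description.

> *Let $E\subset[1,\infty)$ be closed. There exist $\gamma\in(0,1)$ and $p\in\mathcal C_\gamma$ with $p^{\odot t}\notin\mathcal C_\gamma$ for every $t\in E$ if and only if $E$ is bounded and contains no integer.*

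Section 6 extends the Kaluza–Kendall theorem to $0<\gamma<1$. The concluding section states what remains open. Apart from elementary facts, the only result used without proof is Kingman's theorem on powers.

## 2. BASIC RESULTS

Put $[n]_k=[n]!/[n-k]!$ for $0\le k\le n$, and $[n]_k=0$ for $k>n$. In terms of $a_n=[n]!\,p_n/p_0$, recursion (1.1) becomes

$$a_0=1,\qquad a_{n+1}=\sum_{k=0}^n r_k\,[n]_k\,a_{n-k}. \tag{2.1}$$

This is the recursion of Gessel's (1982) $q$-exponential formula. Every real sequence $a$ with $a_0=1$ determines unique *coefficients* $r_k$ through (2.1). We write $a\in\mathcal A_\gamma$ if they are all nonnegative. Products and powers of sequences are termwise. We shall use the following facts.

1. The coefficient $r_k$ is a polynomial in $a_1,\dots,a_{k+1}$, depending continuously on $\gamma\in(-1,1]$. Hence $\mathcal A_\gamma$ is closed under pointwise limits.

2. Replacing $a_n$ by $\theta^na_n$, $\theta>0$, replaces $r_k$ by $\theta^{k+1}r_k$. Suppose that finitely many $r_k$ are positive, at least one, and the rest vanish. Then $a_n/[n]!$ grows at most geometrically, so after such a tilting $a$ comes from a law in $\mathcal C_\gamma$.

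3. Up to tilting, $p\odot p'$ and $p^{\odot t}$ correspond to $aa'$ and $a^t$. They are nondegenerate when $p,p'\in\mathcal C_\gamma$, because $r_k>0$ implies $a_n>0$ for all multiples $n$ of $k+1$.

For $p\in\mathcal C_\gamma$ we may therefore define
$$T(p)=\{t>0:\ a^t\in\mathcal A_\gamma\}.$$
When $|\gamma|<1$ and $t\ge1$, $t\in T(p)$ means that $p^{\odot t}\in\mathcal C_\gamma$. When $t<1$, a tilting may be needed to make the power summable.

Define operators on sequences by $(Sx)_n=x_{n+1}$, and $(Jx)_n=[n]x_{n-1}$ with $(Jx)_0=0$. Then $(J^kx)_n=[n]_kx_{n-k}$, and (2.1) reads $Sa=\sum_kr_kJ^ka$. This series, like the series of sequences below, has only finitely many nonzero terms at each index $n$. The definitions and the identity $[n+1]=[j]+\gamma^j[n+1-j]$ give

$$(Jx)\,y=J(x\cdot Sy),\qquad SJ^j=[j]\,J^{j-1}+\gamma^jJ^jS\quad(j\ge1). \tag{2.2}$$

Thus the sequences $v_j=J^ja$ satisfy

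$$Sv_j=\sum_{l\ge0}A(j,l)\,v_l,\qquad A(j,j-1)=[j],\quad A(j,j+k)=\gamma^jr_k\ \ (k\ge0), \tag{2.3}$$

the other entries of $A$ being zero. The matrix $A$ is nonnegative when $\gamma\ge0$ and $a\in\mathcal A_\gamma$. Iterating (2.3) and evaluating at index 0, we get $a_n=A^n(0,0)$.

A *renewal sequence* is a sequence $\mathbb P[n\in\mathcal R]$, where $\mathcal R$ is the set of epochs of a possibly terminating renewal process on $\mathbb N$ started at 0. Equivalently, it is an element of $\mathcal A_0$ whose coefficients have sum at most 1. Kingman's (1996) theorem states that *the $\tau$-th power of a renewal sequence is a renewal sequence for every real $\tau\ge1$.*

**Lemma 2.1.** *Let $0\le\gamma\le1$, $a\in\mathcal A_\gamma$, $\tau\ge1$ and $n_0\in\mathbb N$. There are $\theta>0$ and a renewal set $\mathcal R$ with $\mathbb P[n\in\mathcal R]=\theta^na_n^\tau$ for all $n\le n_0$.*

**Proof:** Splitting the paths counted by $A^n(0,0)$ at their first return to 0 shows that $a\in\mathcal A_0$. Discard its coefficients (for $\gamma=0$) of index at least $n_0$, tilt until the remaining ones have sum at most 1, and apply Kingman's theorem. □

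## 3. PRODUCTS

**Theorem 3.1.** *For $0\le\gamma\le1$, $\mathcal A_\gamma$ is closed under termwise products. Hence, for $0\le\gamma<1$, $\mathcal C_\gamma$ is closed under $\odot$, and $T(p)$ contains all positive integers for every $p\in\mathcal C_\gamma$.*

**Proof:** Let $a^{(1)},\dots,a^{(m)}\in\mathcal A_\gamma$ have matrices $A_1,\dots,A_m$, and let $b$ be their product. For $x\in\mathbb N^m$ put $V_x=\prod_iJ^{x_i}a^{(i)}$, so that $V_0=b$. By (2.3),

$$Sb=\sum_yB(0,y)V_y,\qquad B(0,y)=\prod_iA_i(0,y_i).$$

If $x_i>0$, the first identity in (2.2) gives
$$V_x=J\Big(J^{x_i-1}a^{(i)}\prod_{l\ne i}SJ^{x_l}a^{(l)}\Big).$$
For $x\ne0$, average this over the $\nu(x)$ positive coordinates of $x$ and use (2.3). The result is

$$V_x=J\sum_yB(x,y)V_y,\qquad B(x,y)=\frac1{\nu(x)}\sum_{i:\,x_i>0}\mathbf 1\{y_i=x_i-1\}\prod_{l\ne i}A_l(x_l,y_l). \tag{3.1}$$

Define
$$W_1(y)=B(0,y),\qquad W_{k+1}(y)=\sum_{x\ne0}W_k(x)B(x,y),\qquad f_k=W_k(0).$$
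These numbers are nonnegative. They are finite because $B(x,y)>0$ forces $x_i\le y_i+1$ for all $i$.

The sequences $Z_k=\sum_yW_k(y)V_y$ satisfy $Z_1=Sb$ and, by (3.1), $Z_k=f_kb+JZ_{k+1}$. Every sequence in the range of $J^j$ vanishes at the indices below $j$, so iteration yields

$$Z_k=\sum_{j\ge0}f_{k+j}\,J^jb. \tag{3.2}$$

For $k=1$ this says that the coefficients of $b$ are $f_1,f_2,\dots\ge0$. □

The same iteration, started from (3.1), shows that every $V_x$ lies in the cone
$$\mathcal K=\Big\{\sum_j\lambda_jJ^jb:\ \lambda_j\ge0\Big\}.$$
The $\lambda_j$ in such an expansion are unique, since the system is triangular.

The theorem has a queueing interpretation. Let $\pi$ be a possibly defective distribution on $\mathbb N$. A *$\gamma$-queue* starts empty and evolves in discrete time. When $j$ customers are present, a batch with size distribution $\pi$ joins with probability $\gamma^j$, and otherwise one customer leaves. The missing mass of $\pi$ stands for an infinite batch, after which the queue is never empty again.

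**Corollary 3.1.1.** Let $0\le\gamma<1$. The set of times at which finitely many independent $\gamma$-queues are all empty has the same law as the set of empty times of a single $\gamma$-queue.

**Proof:** With $r_k=(1-\gamma)^k\pi_k$, the transition matrix is $(1-\gamma)^{j-l}A(j,l)$. So the empty times form a renewal set with renewal sequence $a$, and the common empty times of $m$ queues form one with renewal sequence $b$.

Write $|x|=\sum_ix_i$. The row sums of $(1-\gamma)^{|x|-|y|}B(x,y)$ are at most 1 for $x=0$, and at most $1-\gamma$ for $x\neq0$. Hence the numbers $(1-\gamma)^{-k}f_{k+1}$ are first-return probabilities of a substochastic chain. They have sum at most 1 and give the required batch distribution. □

## 4. LARGE POWERS

Throughout this section $0<\gamma<1$.

**Theorem 4.1.** *For every $p\in\mathcal C_\gamma$ there is $t_0<\infty$ such that $p^{\odot t}\in\mathcal C_\gamma$ for all real $t\ge t_0$. More precisely:*

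(**1**) *If $r_0=0$, one may take $t_0=3+2/(1-\gamma)$, and these powers belong to $\mathcal C_0$.*

(**2**) *If $r_0>0$ and $d$ is the least integer $d\ge2$ with $r_{d-1}>0$, then $t_0$ may be chosen depending only on $\gamma$, $d$ and $r_{d-1}/r_0^d$.*

If only $r_0$ is positive, then $a_n=r_0^n$ and there is nothing to prove. We exclude this case, and tilt so that $r_0\in\{0,1\}$.

We shall write $a^t=a^ma^\tau$, with $m$ a large integer and $\tau\ge1$. The factor $a^\tau$ is only known to be a renewal sequence, up to tilting. The point is that $b=a^m$ has coefficients $f_1,f_2,\dots$ large enough to make up for this.

**Lemma 4.2.** *Put $\ell=1$ if $r_0=0$, and $\ell=d$ if $r_0=1$. There is $c>0$ such that, for all $m>\ell$,*

$$f_{k+j}\ge C f_kf_j\quad(k\ge\ell,\ j\ge1),\qquad C=(m-\ell)\,2^{-\ell}c. \tag{4.1}$$

*If $r_0=0$, one may take $c=\gamma$. If $r_0=1$, $c$ depends only on $\gamma$, $d$ and $r_{d-1}$.*

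**Proof:** We first find $c$ such that

$$A^\ell(x,j+1)\ge c\,r_j\,A^\ell(x,0)\qquad(x,j\in\mathbb N). \tag{4.2}$$

If $r_0=0$, then $A(x,0)=\mathbf 1\{x=1\}$ and $A(1,j+1)=\gamma r_j$, so $c=\gamma$ works.

If $r_0=1$, use $A^d(x,j+1)\ge\gamma r_jA^{d-1}(x,1)$. For $x>d$ we have $A^d(x,0)=0$. For $x\le d$ we have $A^{d-1}(x,1)>0$: from $x\ge1$, descend to 1 and stay there; from $x=0$, jump to $d-1$ and descend. These finitely many paths, and all paths counted by $A^d(x,0)$, involve only $r_0,\dots,r_{d-1}$. This gives (4.2).

Now expand $W_k(y)$ as a sum over paths $0=x^0,x^1,\dots,x^k=y$ that avoid 0 at times $1,\dots,k-1$. Mark each step after the first with the coordinate $i$ selected in (3.1). For $k\ge\ell$, let $W_k^i(y)$ be the contribution of the paths in which $i$ marks none of the last $\ell$ steps. Each path has at least $m-\ell$ such coordinates, so

$$\sum_iW_k^i(0)\ge(m-\ell)f_k. \tag{4.3}$$

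Fix $i$. Fix also all the data of such a path except the last $\ell$ values of coordinate $i$, with the other coordinates ending at 0. Before each marked step among the last $\ell$, the marked coordinate is positive and differs from $i$. Therefore the path avoids 0 at those times whatever coordinate $i$ does. For the same reason, coordinate $i$ can change each of the at most $\ell$ corresponding factors $1/\nu$ by a factor of at most 2.

Apart from these factors, summing over the free values of coordinate $i$ produces $A^\ell(x_i^{k-\ell},\cdot)$. Writing $e_i$ for the unit vectors, we obtain from (4.2)
$$W_k^i\big((j+1)e_i\big)\ge2^{-\ell}c\,r_j\,W_k^i(0).$$
With (4.3), this gives $\sum_iW_k((j+1)e_i)\ge Cr_jf_k$.

Finally, $V_{(j+1)e_i}=v_{j+1}a^{m-1}$ for every $i$. Since $(JSx)_n=[n]x_n$,
$$\sum_{j\ge0}r_jv_{j+1}a^{m-1}=(JSa)\,a^{m-1}=JSb=\sum_{j\ge1}f_jJ^jb.$$
Thus $Z_k-Cf_k\sum_{j\ge1}f_jJ^jb$ is a nonnegative combination of the $V_y$, and lies in $\mathcal K$. Comparing with (3.2) gives (4.1). □

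For a real sequence $\phi_1,\phi_2,\dots$ and a set $D$ of positive integers, put
$$z_n(D)=\sum\phi_{i_1}\cdots\phi_{i_h}.$$
The sum is over the compositions $n=i_1+\dots+i_h$ whose proper partial sums all lie in $D$.

**Lemma 4.3.** *Let $d\geq2$ and $L\ge2^{d+2}$. Suppose that $|\phi_i|\le1$ for $i<d$, that $\phi_d\ge L$, and that $\phi_{n+1}\ge L\phi_n$ for $n\ge d$. Then, for every $D$ and every $n\ge d$,*
$$z_n(D)\ge L/2,\qquad z_{n+1}(D)\ge(L/3)\,z_n(D).$$

**Proof:** Write $z_n=z_n(D)$, so that $z_n=\phi_n+\sum_{j\in D,\,j<n}z_j\phi_{n-j}$. For $n\ge d$ put
$$y_n=\phi_n+\sum_{j\in D,\ d\le j\le n-d}z_j\phi_{n-j}.$$
We prove $|z_n-y_n|\le y_n/2$ by induction on $n\ge d$.

The induction hypothesis gives $z_j>0$ for $d\le j<n$. Hence $y_n\ge\phi_n$, and $y_j\ge Ly_{j-1}$ for $d<j\le n$. The difference $z_n-y_n$ has two kinds of terms.

- For $j<d$ we have $|z_j|\le2^{j-1}$ and $|\phi_{n-j}|\le\phi_n/L$. These terms contribute at most $2^dy_n/L$ in absolute value.
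- There are fewer than $d$ terms with $j\ge d$ and $j>n-d$. Each is at most $\frac32y_j\le\frac32y_n/L$ in absolute value.

The total is at most $(2^d+2d)y_n/L\le y_n/2$. The conclusions follow from $y_n\ge L$ and $y_{n+1}\ge Ly_n$. □

**Proof of Theorem 4.1:** Put $u_n=b_n/[n]!$, and define $\phi_n$ by the formal series
$$\mathcal G(s)=\sum_{n\ge0}u_ns^n=\frac1{1-\sum_{n\ge1}\phi_ns^n}.$$
With $F(s)=\sum_{n\ge1}f_ns^n$, recursion (1.1) reads $\mathcal G(s)-\mathcal G(\gamma s)=(1-\gamma)F(s)\mathcal G(s)$. Dividing by $\mathcal G(s)\mathcal G(\gamma s)$ gives $\sum_n[n]\phi_ns^n=F(s)/\mathcal G(\gamma s)$. Consequently

$$[n]\phi_n=f_n-\sum_{i=1}^{n-1}\gamma^i\phi_if_{n-i}, \tag{4.4}$$

$$f_n=\sum_{i=1}^n[i]\,\phi_i\,\gamma^{n-i}u_{n-i}. \tag{4.5}$$

Let $t=m+\tau$ with $\tau\ge1$, and let $u'_n=u_na_n^\tau$, $\phi'_n$, $f'_n$ be the corresponding quantities for $a^t$. They also satisfy (4.5). We must show that $f'_n\ge0$.

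Take $\theta$ and $\mathcal R$ from Lemma 2.1, with $n_0$ arbitrarily large. We have $\theta^nu'_n=u_n\mathbb P[n\in\mathcal R]$, and $u_n$ is the sum of $\phi_{i_1}\cdots\phi_{i_h}$ over all compositions of $n$. Split each composition at its first partial sum belonging to $\mathcal R$. By regeneration,
$$\theta^nu'_n=\sum_{j=1}^n\mathbb E\big[\mathbf 1\{j\in\mathcal R\}\,z_j(\mathcal R^c)\big]\,\theta^{n-j}u'_{n-j},\qquad1\le n\le n_0.$$
This identifies $\phi'_n$:

$$\theta^n\phi'_n=\mathbb E\big[\mathbf 1\{n\in\mathcal R\}\,z_n(\mathcal R^c)\big],\qquad1\le n\le n_0. \tag{4.6}$$

(**1**) Let $r_0=0$ and $m=\lceil1+2/(1-\gamma)\rceil$, so that $C\ge\gamma/(1-\gamma)$. If $0\le\phi_i\le f_i$ for $i<n$, then (4.1) places the sum in (4.4) between 0 and $f_n$. By induction, $0\le\phi_n\le f_n$ for all $n$.

By (4.6), every $\phi'_n$ is nonnegative, so the power is compound geometric. By (4.5), every $f'_n$ is nonnegative. This holds for all $t\ge m+1$, and $m+1\le3+2/(1-\gamma)$.

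(**2**) Let $r_0=1$. Then $a$ is nondecreasing, $a_n=1$ for $n<d$, and $a_d=1+[d-1]!\,r_{d-1}>1$. Hence
$$f_1=1,\qquad f_n=0\ \ (1<n<d),\qquad f_d=\frac{a_d^m-1}{[d-1]!}.$$
The same formulas hold for $f'_n$ with $t$ in place of $m$, so $f'_n\ge0$ for $n\le d$.

Put $M=\min(C,f_d)$, which tends to infinity with $m$. Choose $m$ so large that
$$L:=\frac{(1-\gamma)M}3\ \ge\ \max\big(2^{d+2},\ 3d^2\gamma^{-d}\big).$$
This choice depends only on $\gamma$, $d$ and $r_{d-1}$.

By (4.1), $f_{n+1}\ge Mf_n$ and $f_n\ge M$ for $n\ge d$. Therefore, for $n\ge d$ and $1\le i<n$,
$$f_{n-i}\le f_n/M,\qquad\text{and}\qquad f_if_{n-i}\le f_n/M\ \text{ if } i\ge d.$$
From (4.4), $\phi_1=1$ and $[i]\phi_i=-\gamma^{i-1}\phi_{i-1}$ for $1<i<d$. So $|\phi_i|\le1$ for $i<d$. We claim that

$$\tfrac12f_n\le[n]\phi_n\le\tfrac32f_n\qquad(n\ge d). \tag{4.7}$$

Indeed, by induction $|\phi_i|f_{n-i}\le3f_n/(2M)$ for all $i<n$. The sum in (4.4) is then at most $3f_n/(2M(1-\gamma))\le f_n/2$ in absolute value.

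Since $1\le[n]\le1/(1-\gamma)$, (4.7) yields $\phi_d\ge L$ and $\phi_{n+1}\ge L\phi_n$ for $n\ge d$. Thus Lemma 4.3 applies, and (4.6) gives $\phi'_n\ge0$ for $n\ge d$. Also $\phi'_i=\phi_i$ for $i<d$, since $u'_i=u_i$ there.

Next apply Lemma 4.3 with $D$ the set of all positive integers, for which $z_n=u_n$. As $u_j\le1$ for $j<d$, we get $u_j\le3u_l/L$ whenever $j<l$ and $l\ge d$. The same inequality holds for $u'$, because $a$ is nondecreasing. For $n>d$, formula (4.5) now gives
$$f'_n\ \ge\ \gamma^{n-1}u'_{n-1}-\sum_{i=2}^{d-1}[i]\,\gamma^{n-i}u'_{n-i}\ \ge\ \gamma^{n-1}u'_{n-1}\Big(1-\frac{3d^2\gamma^{-d}}L\Big)\ \ge\ 0.$$
So $t_0=m+1$ works. □

## 5. EXCEPTIONAL POWERS

In this section and the next, $r_k(t)$ denotes the $k$-th coefficient of $a^t$.

**Theorem 5.1.** *Let $p\in\mathcal C_\gamma$ be a law for which $r_1$ is the only nonzero coefficient.*

(**1**) *If $-1<\gamma<0$, then $T(p)\cap(1,\infty)=\emptyset$. In particular, $\mathcal C_\gamma$ is not closed under $\odot$.*

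(**2**) *If $0<\gamma<1$, then $T(p)\cap(1,1+\varepsilon)=\emptyset$ for some $\varepsilon>0$.*

**Proof:** Tilt so that $r_1=1$. The odd terms of $a$ vanish, and $a_2=1$, $a_4=[3]$, $a_6=[3][5]$. Using $[4]/[2]=1+\gamma^2$ in (2.1), we find
$$[3]!\,r_3(t)=[3]^t-[3],$$
$$[5]!\,r_5(t)=[3][5]\Big\{([3][5])^{t-1}-[3]^{t-1}-(1+\gamma^2)\big([3]^{t-1}-1\big)\Big\}.$$

If $\gamma<0$, then $0<[3]<1$, so $r_3(t)<0$ for $t>1$.

If $\gamma>0$, the expression in braces vanishes at $t=1$, with derivative $\ln[5]-(1+\gamma^2)\ln[3]$. Put $\kappa=\gamma+\gamma^2$, so that $[3]=1+\kappa$ and $[5]=1+(1+\gamma^2)\kappa$. Bernoulli's inequality shows that the derivative is negative. □

By continuity, each of these failures persists when $r_0=0$ is replaced by a sufficiently small positive number. We now show that, for $\gamma$ near 1, failure is not confined to exponents near 1.

**Theorem 5.2.** *Let $E\subset(0,\infty)$ be compact and contain no integer. There is $\gamma_0<1$ such that, for every $\gamma\in(\gamma_0,1]$, some $p\in\mathcal C_\gamma$ with $r_0>0$ has $T(p)\cap E=\emptyset$.*

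**Proof:** First let $\gamma=1$, and put $c_k=(k-1)!\,r_{k-1}$. Then (2.1) says that
$$\sum_{n\geq0} a_n\frac{s^n}{n!}=\exp\sum_{k\geq1} c_k\frac{s^k}{k!}.$$
If $c_1=1$ and $c_k=0$ for $1<k<d$, the right side equals $e^s\big(1+\sum_{k\ge d}c_ks^k/k!\big)$ modulo $s^{2d}$. Therefore

$$a_j=1+\sum_{k\ge d}\binom jkc_k\quad(j<2d),\qquad c_n=\sum_{j=0}^n(-1)^{n-j}\binom nja_j\quad(d\le n<2d). \tag{5.1}$$

Choose $c_1=1$, $c_k=3^k16^{-d}$ for $d\le k<2d$, and $c_k=0$ otherwise. Since $a_j^t=1$ for $j<d$, (5.1) also applies to $a^t$ and to its numbers $c_n(t)=(n-1)!\,r_{n-1}(t)$.

Fix $n$ with $3d/2\le n<2d$, and put $y=4^{n-2d}<1$. Let $\Sigma_1,\Sigma_2,\dots$ be independent random subsets of $\{1,\dots,n\}$, each containing every point independently with probability $3/4$. For every $I\subset\{1,\dots,n\}$,
$$a_{|I|}=1+y\,\mathbb P\big[\Sigma_1\subset I,\ |\Sigma_1|\ge d\big].$$
Insert the binomial series for $a_{|I|}^t$ in the second formula of (5.1). By inclusion–exclusion,

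$$c_n(t)=\sum_{l\ge1}\binom tl\,y^l\,(1-4^{-l})^n\,Q_l. \tag{5.2}$$

Here $(1-4^{-l})^n$ is the probability that $\Sigma_1,\dots,\Sigma_l$ cover $\{1,\dots,n\}$, and $Q_l$ is the conditional probability, given this event, that all $l$ sets have at least $d$ elements. Under the conditioning, each $|\Sigma_i|$ is binomial with mean at least $3n/4\ge9d/8$. Hence $Q_l\to1$ as $d\to\infty$, for each fixed $l$.

We can make any prescribed term $l_0\ge2$ dominate (5.2). The function $\psi(l)=\ln(1-4^{-l})$ is increasing and strictly concave, so we may choose $\kappa$ with
$$0<\psi(l_0+1)-\psi(l_0)<\kappa<\psi(l_0)-\psi(l_0-1)\le\ln\tfrac54.$$
Take $n=\lfloor2d\ln4/(\kappa+\ln4)\rfloor$. Since $\ln\frac54<\frac13\ln4$, we have $3d/2\le n<2d$ for large $d$. Moreover, $y=e^{-\kappa_dn}$ with $\kappa_d\to\kappa$.

By concavity, there is $\delta>0$ such that, for all large $d$ and all $l\ge1$,
$$\psi(l)-\kappa_dl\le\psi(l_0)-\kappa_dl_0-\delta|l-l_0|.$$
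The numbers $\binom tl$ are bounded uniformly in $t\in E$ and $l\ge1$. It follows that
$$\frac{c_n(t)}{y^{l_0}(1-4^{-l_0})^n}\ \longrightarrow\ \binom t{l_0}\qquad(d\to\infty),$$
uniformly on $E$.

Apply this to two consecutive values $l_0$ and $l_0+1$, both greater than $\max E$. For $t\in E$, the numbers $\binom t{l_0}$ and $\binom t{l_0+1}$ are nonzero and have opposite signs. By compactness, their minimum is bounded above on $E$ by a negative constant. So for one sufficiently large $d$ there are indices $n_1,n_2$ with
$$\min\big(r_{n_1-1}(t),\,r_{n_2-1}(t)\big)<0\qquad(t\in E).$$

Now keep the finitely many nonzero $r_k$ fixed and let $\gamma$ vary. The left side is jointly continuous in $(\gamma,t)$, so the inequality persists on $E$ for $\gamma$ near 1. Fact 2 of section 2 supplies the law $p$. □

**Corollary 5.2.1.** A closed set $E\subset[1,\infty)$ is disjoint from $T(p)$ for some $\gamma\in(0,1)$ and some $p\in\mathcal C_\gamma$ if and only if $E$ is bounded and contains no integer.

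**Proof:** Necessity follows from Theorems 3.1 and 4.1, and sufficiency from Theorem 5.2. □

## 6. INFINITE DIVISIBILITY WITH RESPECT TO $\odot$

At the opposite extreme are the laws with no exceptional exponent. They are characterized by a ratio condition of Katz–Panjer type. As usual in representations of Lévy–Khintchine type, the proof linearizes at the identity and then passes to limits of products.

**Theorem 6.1.** *Let $0<\gamma<1$ and $p\in\mathcal C_\gamma$. The following are equivalent:*

(**1**) $T(p)=(0,\infty)$.

(**2**) $\inf T(p)=0$.

(**3**) *All $p_n$ are positive and, for some $\beta>0$ and $\lambda_1,\lambda_2,\dots\ge0$,*

$$\frac{p_{n+1}}{p_n}=\frac\beta{[n+1]}\exp\Big(\sum_{k=1}^n\lambda_k\,[n]_k\Big),\qquad n\ge0. \tag{6.1}$$

*Moreover, every p.m.f. satisfying (3) belongs to $\mathcal C_\gamma$.*

**Proof:** Clearly (1) implies (2). Assume (2).

Suppose that $r_0=0$, and let $d\ge2$ be the least positive index with $a_d>0$. Then $r_{d-1}(t)=a_d^t/[d-1]!$. For $t\in T(p)$, (2.1) gives
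$$a_{2d}^t\ \ge\ a_d^{2t}\,\frac{[2d-1]_{d-1}}{[d-1]!}.$$
The fraction exceeds 1, because $[j]$ is strictly increasing. Letting $t\to0$ in $T(p)$ gives a contradiction. Thus $r_0>0$, and all $a_n$ are positive.

The functions $r_k(t)$ are then smooth on $\mathbb R$, with $r_0(0)=1$ and $r_k(0)=0$ for $k\ge1$. Let $\lambda_k$ be the derivative of $r_k(t)$ at 0. By (2), $\lambda_k\ge0$ for $k\ge1$. Differentiating (2.1) for $a^t$ at $t=0$, we get

$$\ln a_{n+1}-\ln a_n=\sum_{k=0}^n\lambda_k[n]_k. \tag{6.2}$$

This is (6.1) with $\beta=e^{\lambda_0}$.

Conversely, let any p.m.f. satisfy (3), and put $\lambda_0=\ln\beta$, so that (6.2) holds. For small $\varepsilon>0$, let $a(\varepsilon)\in\mathcal A_\gamma$ have coefficients $1+\varepsilon\lambda_0,\ \varepsilon\lambda_1,\ \varepsilon\lambda_2,\dots$. Differentiating (2.1) in $\varepsilon$ and comparing with (6.2) shows that
$$a_n(\varepsilon)=1+\varepsilon\ln a_n+O(\varepsilon^2)$$
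for each $n$. Hence $a(t/m)^m\to a^t$ pointwise as $m\to\infty$. By Theorem 3.1 and fact 1 of section 2, $a^t\in\mathcal A_\gamma$ for every $t>0$, including $t=1$. □

When all $\lambda_k$ with $k\ge1$ vanish, (6.1) defines $N_{0,\beta,\gamma}$. When $\gamma=0$, it says that $p_{n+1}/p_n$ is nondecreasing, which is the Kaluza–Kendall condition.

## 7. FURTHER COMMENTS

**1.** For $\gamma=1$, $\mathcal A_1$ consists of the formal moment sequences with nonnegative cumulants. Theorems 3.1 and 5.2 show that a positive power preserves this class if and only if the exponent is an integer. Kingman's theorem gives the opposite behaviour at $\gamma=0$, where all $t\ge1$ are allowed. The pattern "all integers and all large reals" recalls the theorem of FitzGerald and Horn (1977) on entrywise powers of positive semidefinite matrices. There too, a negative binomial coefficient is made to dominate an expansion, as in (5.2).

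**2.** Let $t^*(\gamma)\in[1,\infty]$ be the infimum of the $t_0\ge1$ such that $\mathcal C_\gamma$ is closed under all powers $t\ge t_0$. Kingman's theorem says that $t^*(0)=1$. Theorems 5.1 and 5.2 show that $t^*(\gamma)>1$ for $0<\gamma<1$, and that $t^*(\gamma)\to\infty$ as $\gamma\to1$.

We have not proved that $t^*(\gamma)$ is finite for $0<\gamma<1$. The threshold in Theorem 4.1 is uniform over the laws with $p_1=0$. For the other laws it depends on the first departure from the recursion of $N_{0,\beta,\gamma}$, and our bound deteriorates when that departure is late or small.
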